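# Narrow Corridors in Sampled-Data Systems: One Power of the Time-Step per Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how narrow a corridor a smooth control-affine system can move through when its input is held constant over time-steps of length $T$, given an exact model and state. First, we show that the usual barrier conditions of relative degree one need a width of order $T^2$ wherever two interior inputs tangent to the corridor give the constraint different second derivatives. Next, we derive a differential inclusion that motions through narrower corridors must satisfy as $T\to0$, and a controller that realizes its solutions under a rank condition. Our main result is that $m$ inputs supply $m$ powers of $T$, to be shared among the constraints. For $q\le m$ constraints of relative degree $r$, a generic system in normal form cannot travel a fixed distance, in a fixed time and a bounded region, inside a corridor of width $o(T^{r+\lfloor m/q\rfloor})$, whatever held inputs it applies. A nonempty open set of such systems can do so at width $O(T^{r+\lfloor m/q\rfloor})$.

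## I. Introduction

Control barrier functions (CBFs) are usually implemented with a zero-order hold (ZOH), and must then keep a margin from the boundary of the safe set. Early margins were obtained from Lipschitz constants and reachable sets [2], [3]. Breeden, Garg, and Panagou [1] introduced the *physical margin* to measure the resulting loss of safe states, and gave a condition for which it is quadratic in the time-step $T$. In their last simulation, a unicycle passes between two close obstacles under this condition and stops under the others. That experiment compares sufficient conditions. It leaves open which corridors are closed by the hold itself, for every controller.

Later CBF conditions cover high relative degree and local second-order bounds [4]–[6], and are likewise sufficient conditions. Accuracy limits have been studied in sliding-mode control [7], where an equivalent-control estimate gives accuracy $T^2$ at relative degree one [8]. Recently, [9] obtained accuracy $T^3$ for the double integrator and proved it optimal against unknown Lipschitz disturbances. These results use one input per output. The authors of [10] study the order to which held inputs can reproduce a full closed-loop state trajectory at the sample times. Closest in spirit to our construction is geometric interpolation, where spare parameters of a polynomial curve raise its order of contact with a target [11], [12]. To our knowledge, the dependence of the narrowest passable corridor on the number of inputs has not been determined.

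This paper finds that dependence for smooth systems with exact model and state. We begin with a $T^2$ barrier for conditions of the type in [1]. We then relate motions through narrower corridors to inputs that cancel several derivatives of the constraints at once. Our main results concern $m$ inputs and constraints of relative degrees $r_1,\dots,r_q$, in normal form:

- If positive integers $\ell_i$ sum to $m$, a nonempty open set of systems can move at widths $O(T^{r_i+\ell_i})$.
- If they sum to more than $m$, a generic system cannot move at widths $o(T^{r_i+\ell_i-1})$.

The second statement is the harder one, because a controller may switch rapidly among several exceptional inputs. Its proof adapts a strategy from generic observability and singular trajectory theory [13], [14]. Finally, we work out two examples in which a second input gains a power of $T$.

## II. Preliminaries and Problem Formulation

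**Notations:** Smooth means $\mathcal C^\infty$. We write $\|\cdot\|$ for the 2-norm, $\operatorname{conv}$ for the convex hull, and $L_fh$ for the Lie derivative. For a tuple $\ell$ of positive integers, $|\ell|=\sum_i\ell_i$. For $u\in\mathbb R^m$, let $\hat u=(1,u)\in\mathbb R^{m+1}$. A set is *residual* if it contains a countable intersection of open dense sets.

**Problem formulation:** Let $f,g$ be smooth, and let $U\subset\mathbb R^m$ be compact with nonempty interior. The system is
$$\dot x=X_u(x)\triangleq f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in U. \tag{1}$$
A *ZOH trajectory* is a solution whose input equals a constant $u_k\in U$ on each interval $[t_k,t_{k+1})$, where $t_k=kT$. We write $x_k=x(t_k)$. Smooth functions $h_1,\dots,h_q$ and widths $w=(w_1,\dots,w_q)$ define the *corridor*
$$S_w\triangleq\{x\mid |h_i(x)|\le w_i/2,\ i=1,\dots,q\}.$$
It is an intersection of $2q$ safe sets, to each of which the following result applies.

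**Lemma 1** ([1, Thm. 3], with unit gain). *Let $h(x_k)\le0$, and let $\eta\ge0$ bound $\ddot h$ from above along all held trajectories of duration $T$ from $x_k$. If*
$$L_fh(x_k)+L_gh(x_k)u_k\le-\frac{h(x_k)}{T}-\frac{T\eta}{2},$$
*then $h(x(t))\le0$ on $[t_k,t_{k+1}]$.*

For two opposite walls with bounds $\eta^+$ and $\eta^-$, these inequalities are compatible only if $w\ge T^2(\eta^++\eta^-)/2$. To discuss arbitrary controllers, we use the following notions.

**Definition 1 (Limit motion).** Let $w(T)$ be given. A curve $\gamma:[0,\tau]\to\mathbb R^n$ is a *limit motion* if, along some sequence $T\to0$, it is the uniform limit of ZOH trajectories contained in $S_{w(T)}$. It is *followable* if such trajectories exist for all small $T$, start at $\gamma(0)$, and converge uniformly to $\gamma$ as $T\to0$.

**Problem 1.** *Determine which curves are followable for given widths $w(T)$, and how fast $w(T)$ can shrink before all limit motions are constant.*

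**Contact inputs:** Fix integers $r_i\ge1$ such that $L_gL_f^jh_i\equiv0$ for $j<r_i-1$. The $j$th derivative of $h_i$ under a held input is
$$\psi_{i,j}(x,u)\triangleq L_{X_u}^jh_i(x).$$
For $j<r_i$ this is a function $\xi_{i,j}(x)$ of the state alone. Let $Z$ be the set where all $\xi_{i,j}$ vanish. For a tuple $\ell=(\ell_1,\dots,\ell_q)$ of positive integers, put $p_i\triangleq r_i+\ell_i$ and
$$\Psi_\ell(x,u)\triangleq\big(\psi_{i,j}(x,u)\big)_{1\le i\le q,\ r_i\le j<p_i}\in\mathbb R^{|\ell|}.$$

**Definition 2 (Contact pair).** The *contact pairs of order $\ell$* are the elements of
$$\Gamma_\ell\triangleq\{(x,u)\in Z\times U\mid\Psi_\ell(x,u)=0\}.$$
Such a pair is *regular* if $u\in\operatorname{int}U$ and $\partial_u\Psi_\ell(x,u)$ has rank $|\ell|$. For a closed set $\Gamma\subset\mathbb R^n\times U$, a *$\Gamma$-motion* is an absolutely continuous curve with
$$\dot\gamma(t)\in\operatorname{conv}\{X_u(\gamma(t))\mid(\gamma(t),u)\in\Gamma\}\quad\text{for a.e. }t. \tag{2}$$

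We need two standard tools. The first is Chebyshev's theorem [15].

**Lemma 2.** *Let $p\ge2$. Every monic polynomial of degree $p$ has maximum modulus at least $2\cdot4^{-p}$ on $[0,1]$. There is a monic $Q_p$ of degree $p$ with $Q_p(0)=Q_p(1)=0$ and maximum modulus $2\cdot4^{-p}\sec^p\frac{\pi}{2p}$ on $[0,1]$.*

Here $Q_p$ is the Chebyshev polynomial rescaled so that its extreme zeros are $0$ and $1$. The second tool is a form of the convergence theorem for differential inclusions [16].

**Lemma 3.** *Let $\Gamma\subset\mathbb R^n\times U$ be closed, and let $X^\nu_u(x)\to X_u(x)$ uniformly on compact sets. Let absolutely continuous curves $x^\nu$ converge uniformly to $\gamma$ on $[0,\tau]$, with $\dot x^\nu(t)$ almost everywhere a convex combination of vectors $X_u^\nu(x^\nu(t))$, $u\in U$. Suppose that, for each $\tau'<\tau$, the pairs $(x^\nu(t),u)$ used on $[0,\tau']$ approach $\Gamma$ uniformly as $\nu\to\infty$. Then $\gamma$ is a $\Gamma$-motion.*

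*Proof.* The velocities are uniformly bounded, so $\gamma$ is Lipschitz. Fix $t<\tau$ where $\dot\gamma(t)$ exists, and define the compact sets
$$A_\varepsilon=\{X_u(y)\mid(y,u)\in\Gamma,\ \|y-\gamma(t)\|\le\varepsilon\}.$$
For small $\delta$ and large $\nu$, the velocity $\dot x^\nu$ is within $\varepsilon$ of $\operatorname{conv}A_\varepsilon$ almost everywhere on $[t,t+\delta]$, and hence so is its mean. Letting $\nu\to\infty$ and then $\delta\to0$ gives the same for $\dot\gamma(t)$. The sets $A_\varepsilon$ decrease to $A_0$ as $\varepsilon\to0$, which gives (2). ∎

## III. Main Results

This section first treats barrier conditions, then arbitrary controllers for a given system, and then generic systems.

### 1) A Limit of Existing Conditions

Take $q=r_1=1$ and omit the index $i$. Applied to both walls, each condition in [1] takes the form
$$-\phi^-(T,x)\le L_fh(x)+L_gh(x)u\le\phi^+(T,x). \tag{3}$$
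No choice of $\phi^\pm$ removes the quadratic width, because (3) cannot distinguish inputs with the same $\dot h$.

**Theorem 1.** *Suppose that every $u\in U$ satisfying (3) at $x\in S_{w(T)}$ keeps the state in $S_{w(T)}$ for time $T$. Let $h(\bar x)=0$ and $L_gh(\bar x)\ne0$. Let $u^\pm\in\operatorname{int}U$ satisfy $\psi_1(\bar x,u^\pm)=0$ and*
$$\Delta\triangleq\psi_2(\bar x,u^+)-\psi_2(\bar x,u^-)>0 .$$
*If (3) is feasible at states $x_T\in S_{w(T)}$ with $x_T\to\bar x$, then $\liminf_{T\to0}w(T)/T^2\ge\Delta/2$.*

*Proof.* It suffices to consider a sequence along which $w(T)=O(T^2)$. Let $u$ be feasible at $x_T$, and put $v=\psi_1(x_T,u)$. Taylor's theorem gives $T|v|\le w(T)+O(T^2)$, so $v\to0$.

Since $L_gh(\bar x)\neq0$, there are inputs $u_T^\pm\to u^\pm$ with $\psi_1(x_T,u_T^\pm)=v$. Both lie in $U$ for small $T$ and satisfy (3), so both trajectories end in the corridor. Their final values of $h$ differ by $\Delta T^2/2+o(T^2)$, and this difference is at most $w(T)$. ∎

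### 2) Motions Through Narrower Corridors

We return to general $q$ and $r_i$. The next result holds for every way of selecting the held inputs.

**Theorem 2.** *If $w_i(T)=o(T^{p_i-1})$ for all $i$, then every limit motion is a $\Gamma_\ell$-motion. If also $w_i(T)\le c_iT^{p_i}$ for some $i$, then $\Gamma_\ell$ may be replaced by its subset on which*
$$|\psi_{i,p_i}|\le4^{p_i-1}\,p_i!\,c_i. \tag{4}$$

*Proof.* The approximating trajectories lie in a common compact set. On each complete hold interval, uniformly in $k$ and $s\in[0,1]$,
$$h_i(x(t_k+Ts))=\sum_{j=0}^{p_i}\psi_{i,j}(x_k,u_k)\frac{T^js^j}{j!}+O(T^{p_i+1}). \tag{5}$$
The terms with $j<p_i$ therefore form a polynomial in $s$ of size $o(T^{p_i-1})$ on $[0,1]$. All norms on polynomials of bounded degree are equivalent, so
$$\psi_{i,j}(x_k,u_k)=o(T^{p_i-1-j}),\qquad 0\le j<p_i .$$
Under the additional hypothesis, Lemma 2 applied to (5) gives (4) at $(x_k,u_k)$, up to an error $O(T)$.

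By compactness, the pairs $(x_k,u_k)$ approach the stated closed set uniformly. So do the pairs $(x(t),u_k)$ within each complete interval. Lemma 3 finishes the proof. ∎

For regular contact pairs there is a converse, and it gains a full power of $T$.

**Theorem 3.** *Let $K$ be a nonempty compact set of regular contact pairs of order $\ell$. There are constants $C_i$ such that every $K$-motion is followable for $w_i(T)=C_iT^{p_i}$. When $r_i=1$, one may take any*
$$C_i>\sec^{p_i}\!\Big(\frac{\pi}{2p_i}\Big)\frac{\max_K|\psi_{i,p_i}|}{4^{p_i-1}\,p_i!}. \tag{6}$$

*Proof.* By the implicit function theorem and compactness, there are $\rho,L>0$ with the following property. If $(\bar x,\bar u)\in K$, $\|x-\bar x\|\le\rho$, and $\|v\|\le\rho$, then some $u\in U$ satisfies
$$\Psi_\ell(x,u)=v,\qquad\|u-\bar u\|\le L(\|x-\bar x\|+\|v\|). \tag{7}$$
Fix a closed ball containing all states within $\rho+1$ of the projection of $K$. All bounds below are taken over this ball and $U$. Let $\Lambda$ bound $\|X_u\|$, and let $\gamma:[0,\tau]\to\mathbb R^n$ be a $K$-motion.

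*Step 1: Reference pairs.* We use the extremal aiming rule of [17]. The mean velocity $\bar v_k$ of $\gamma$ on $[t_k,t_{k+1}]$ lies in the convex hull of the compact set
$$\{X_u(\gamma(t))\mid t\in[t_k,t_{k+1}],\ (\gamma(t),u)\in K\}.$$
Starting from $E_0=0$, we can therefore choose $(\bar x_k,\bar u_k)\in K$, with $\bar x_k\in\gamma([t_k,t_{k+1}])$, such that
$$E_k\cdot\big(X_{\bar u_k}(\bar x_k)-\bar v_k\big)\le0,\qquad E_{k+1}\triangleq E_k+T\big(X_{\bar u_k}(\bar x_k)-\bar v_k\big).$$
Then $\|E_{k+1}\|^2\le\|E_k\|^2+4\Lambda^2T^2$, so $\|E_k\|\le2\Lambda\sqrt{\tau T}$. On a final incomplete interval, take any pair of $K$ over that part of $\gamma$.

*Step 2: Control law.* Start at $x_0=\gamma(0)\in Z$, and suppose for now that $\|x_k-\bar x_k\|\le\rho$ at every step so far. Consider one constraint, omit its index, and set
$$\zeta_j=T^{j-p}\psi_j(x_k,u_k),\qquad0\le j<p.$$
The vector $y_k=(\zeta_0,\dots,\zeta_{r-1})$ is determined by $x_k$, and $y_0=0$. We prescribe $\zeta_r,\dots,\zeta_{p-1}$ for all constraints simultaneously, by applying (7) at $(\bar x_k,\bar u_k)$. Bounded prescribed values correspond to $v=O(T)$, so this is possible for small $T$.

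For $j<r$ and $s\in[0,1]$, Taylor's theorem gives
$$T^{j-p}\xi_j(x(t_k+Ts))=\sum_{l=j}^{p-1}\frac{\zeta_l\,s^{l-j}}{(l-j)!}+R_j(s),\qquad|R_j(s)|\le\max|\psi_p|. \tag{8}$$

If $r\ge2$, prescribe $\zeta_r=-Hy_k$ and $\zeta_j=0$ for $j>r$. Then $y_{k+1}=(A-BH)y_k+R(1)$, where $(A,B)$ is the chain of $r$ integrators sampled with unit period. This pair is controllable, so we choose $H$ to make $A-BH$ nilpotent. Hence $y_k$ and the prescribed values are bounded independently of $k$ and $T$.

If $r=1$, put $\kappa_k=\psi_p(\bar x_k,\bar u_k)$, and prescribe $\zeta_1,\dots,\zeta_{p-1}$ through the polynomial identity
$$\sum_{l<p}\frac{\zeta_ls^l}{l!}+\frac{\kappa_ks^p}{p!}=(1-s)\zeta_0+\frac{\kappa_k}{p!}Q_p(s).$$
Then
$$T^{-p}h(x(t_k+Ts))=(1-s)y_k+\frac{\kappa_k}{p!}Q_p(s)+\tilde R(s), \tag{9}$$
where $|\tilde R|$ is at most the maximum of $|\psi_p(x(t),u_k)-\kappa_k|$ over the step. In particular, $y_{k+1}=\tilde R(1)$, so $y_k$ and the prescribed values are again bounded.

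In both cases, (8) with $j=0$ gives $|h|=O(T^p)$ throughout the step.

*Step 3: Tracking.* Let $\epsilon_k=\|x_k-\gamma(t_k)\|$. By construction,
$$x_k-\gamma(t_k)=E_k+\sum_{j<k}\int_{t_j}^{t_{j+1}}\big(X_{u_j}(x(t))-X_{\bar u_j}(\bar x_j)\big)\,dt .$$
By (7), the $j$th integrand is $O(\epsilon_j+T)$. The discrete Grönwall inequality yields $\epsilon_k=O(\sqrt T)$, uniformly for $t_k\le\tau$. For small $T$, the assumption $\|x_k-\bar x_k\|\le\rho$ thus propagates by induction, and the trajectories converge uniformly to $\gamma$.

Finally, (7) now gives $\|u_k-\bar u_k\|=O(\sqrt T)$. Thus $\tilde R$ and $y_k$ in (9) are $O(\sqrt T)$, and Lemma 2 gives (6). ∎

**Remark 1.** The constants in (4) and (6) differ by the factor $\sec^{p}\frac{\pi}{2p}$, which is at most $2$ and tends to $1$ as $p\to\infty$. The controller is a state feedback along a planned curve. It solves the polynomial equations (7) in place of a quadratic program.

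### 3) The Limit for Generic Systems

Regular pairs require $|\ell|\le m$. This does not settle Problem 1. When $|\ell|>m$, contact pairs can still exist on lower-dimensional sets of states, and (2) permits switching among them so as to stay in such a set. We show that, generically, this produces no motion.

Write $x=(\xi,z)$, with $z\in\mathbb R^{n_z}$ and $n_z\ge1$, and consider systems in the normal form
$$h_i=\xi_{i,0},\qquad\dot\xi_{i,j}=\xi_{i,j+1}\ \ (j<r_i-1),\qquad\dot\xi_{i,r_i-1}=a_i(x)\hat u,\qquad\dot z=G(x)\hat u. \tag{10}$$
Here $a_i$ is the $i$th row of a $q\times(m+1)$ matrix $a$. Any system (1) has this form near a point where the $\xi_{i,j}$ have independent differentials. If all $r_i=1$, then (10) is an arbitrary system (1) whose constraints are coordinates.

Let $\mathcal S$ be the space of smooth pairs $(a,G)$, with uniform convergence of each derivative on compact sets. It is a Baire space, and the polynomial pairs are dense in it.

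We first replace a measurable switching pattern by an analytic one. We use the following facts about semialgebraic sets [18], [19]:

- They are closed under Boolean operations and projections.
- Each is a finite union of semialgebraic analytic submanifolds.
- Semialgebraic families of nonempty sets admit semialgebraic selections.
- A semialgebraic map is analytic on each piece of a suitable finite decomposition of its domain into such manifolds.

**Lemma 4.** *Suppose $(a,G)$ is polynomial and has a nonconstant $\Gamma_\ell$-motion. Then, for some $J\ge1$, there are analytic functions $\gamma(t)\in Z$, $u_\alpha(t)\in\mathbb R^m$, and $\lambda_\alpha(t)>0$, $\alpha=1,\dots,J$, defined near $t=0$, such that $\lambda_1\equiv1$, the vectors $X_{u_\alpha}(\gamma)$ are linearly independent, and*
$$\Psi_\ell(\gamma,u_\alpha)=0,\qquad\dot\gamma=\sum_{\alpha=1}^J\lambda_\alpha X_{u_\alpha}(\gamma). \tag{11}$$

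*Proof.* For $x\in Z$, let $C(x)$ be the convex cone generated by $\{X_u(x)\mid u\in\mathbb R^m,\ \Psi_\ell(x,u)=0\}$. By Carathéodory's theorem, each nonzero element of $C(x)$ is a positive combination of linearly independent generators. In particular, the graph of $C$ is semialgebraic.

Let $\tilde\gamma$ be the given motion, and let $\mathcal T$ be the set of times at which its velocity exists and lies in $C(\tilde\gamma(t))\setminus\{0\}$. This set has positive measure. Choose a semialgebraic set $Y\subset Z$ of least dimension such that
$$\mathcal T_Y=\{t\in\mathcal T\mid\tilde\gamma(t)\in Y\}$$
has positive measure. After decomposing $Y$, we may assume it is an analytic submanifold.

At every non-isolated point of $\mathcal T_Y$, the velocity is tangent to $Y$. Hence the semialgebraic set
$$Y'=\{x\in Y\mid C(x)\cap T_xY\ne\{0\}\}$$
contains $\tilde\gamma(t)$ for almost all $t\in\mathcal T_Y$. By minimality, $\dim Y'=\dim Y$.

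For $x\in Y'$, select semialgebraically a nonzero tangent vector $\sum_\alpha\lambda_\alpha X_{u_\alpha}(x)$ with independent generators, positive weights, and $\lambda_1=1$. On some nonempty open subset of $Y$, the number of generators is constant and all selections are analytic. An integral curve of this vector field has the required properties. ∎

Since $X_u$ is linear in $\hat u$, the vectors $\hat u_\alpha$ are also independent, so $J\le m+1$. System (11) imposes $J|\ell|$ equations on $Jm+J-1$ free functions. It is therefore overdetermined for every $J$ once $|\ell|\ge m+1$. The next lemma turns this count into a proof. The case $J=1$ needs separate treatment, because the held trajectory is then tangent to $\gamma$ and the equations can be dependent.

**Lemma 5.** *Let $|\ell|\ge m+1$, $M=n+m(m+1)$, and $D\ge M+\max_i\ell_i$. Fix a polynomial $G$, and let $\mathcal P_D$ be the space of matrices $a$ whose entries are polynomials of degree at most $D$. For Lebesgue-almost every $a\in\mathcal P_D$, no functions as in Lemma 4 exist.*

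*Proof.* Suppose such functions exist for $a$. Let $\Phi_\alpha(t,s)$ be the state reached from $\gamma(t)$ by holding $u_\alpha(t)$ for time $s$, and put
$$B_{i,\alpha}(t,s)=a_i(\Phi_\alpha(t,s))\,\hat u_\alpha(t).$$
Then $\partial_s^jB_{i,\alpha}(t,0)=\psi_{i,r_i+j}(\gamma(t),u_\alpha(t))$. Let $\mathcal E$ be the list of Taylor coefficients of $t^\mu s^j$ in all $B_{i,\alpha}$, for $0\le\mu<M$ and $0\le j<\ell_i$. By (11), $\mathcal E=0$.

*Step 1: Parameters.* We have $\gamma=(0,z)$, where
$$\dot z=G(0,z)\sum_\alpha\lambda_\alpha\hat u_\alpha .$$
This equation does not involve $a$. Consequently, $\mathcal E$ depends only on $a$, on $z(0)$, and on the Taylor coefficients of order less than $M$ of the $u_\alpha$ and $\lambda_\alpha$.

If $J\ge2$, collect these data, other than $a$, in a vector $\theta$ of a Euclidean space $\Theta$ with
$$\dim\Theta=n_z+\big(J(m+1)-1\big)M<J(m+1)M. \tag{12}$$

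If $J=1$, write $u=u_1$, and let $d\le m+1$ be the dimension of the span of all $\hat u(t)$. Since $u$ is analytic, the vectors $\hat u,\dots,\hat u^{(d-1)}$ are independent at all but isolated times. Shift time so that they are independent at $t=0$. The curve $u(t)$ lies in an affine subspace of dimension $d-1$, so
$$u(t)=u^0+\sum_{l=1}^{d-1}v_l(t)u^l .$$
Let $\theta$ consist of $z(0)$, the vectors $u^0,\dots,u^{d-1}$, and the Taylor coefficients of order less than $M$ of the $v_l$. Now
$$\dim\Theta=n_z+md+(d-1)M<dM. \tag{13}$$

There are finitely many cases, indexed by $J\ge2$ or by $d$. In each, the same formulas define a polynomial map $\mathcal E(\theta,a)$ on all of $\Theta\times\mathcal P_D$. We will show that, at the data of any solution of (11) as in Lemma 4,
$$\operatorname{rank}\partial_a\mathcal E(\theta,a)>\dim\Theta. \tag{14}$$

*Step 2: Variations.* Vary $a$ in the direction of an analytic matrix $b$ defined near $\gamma(0)$, keeping $\gamma$ and the $u_\alpha$ fixed. Put $\beta_{i,\alpha}=b_i(\Phi_\alpha)\hat u_\alpha$. The first variation of $B_{i,\alpha}$ is $\beta_{i,\alpha}$ plus a term linear in the variation $\delta\Phi_\alpha$. The latter solves a linear differential equation in $s$, with zero initial value and with forcing terms $\beta_{1,\alpha},\dots,\beta_{q,\alpha}$. Hence, if all $\beta_{i,\alpha}$ are $O(s^j)$, then
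$$\delta B_{i,\alpha}=\beta_{i,\alpha}+O(s^{j+1}).$$
Replacing $b$ by its Taylor polynomial of degree $D$ at $\gamma(0)$ changes only terms of total degree greater than $D$ in $(t,s)$. Thus every such variation of $\mathcal E$ is attained within $\mathcal P_D$.

Call an index $(i,\alpha,j,\mu)$ of $\mathcal E$ *accessible* if some $b$ gives
$$\beta_{i,\alpha}=c(t)\,t^\mu s^j+O(s^{j+1}),\qquad c(0)\ne0,$$
and makes every other $\beta_{i',\alpha'}$ of size $O(s^{j+1})$. Order the accessible indices first by $j$ and then by $\mu$. The corresponding variations give a triangular matrix with nonzero diagonal. So the rank in (14) is at least the number of accessible indices.

Since $\dot\gamma(0)\ne0$, there is an analytic function $\sigma$ near $\gamma(0)$ with $\sigma(\gamma(t))=t$. In the next two steps, only row $i$ of $b$ is nonzero.

*Step 3: The case $J\ge2$.* The weights are positive and the generators are independent, so no $X_{u_\alpha}$ is parallel to $\dot\gamma$. We can therefore choose an analytic function $\omega$ that vanishes on $\gamma$ and satisfies $L_{X_{u_\alpha(0)}}\omega(\gamma(0))\ne0$ for every $\alpha$. Choose analytic row vectors $c_\alpha(t)$ with $c_\alpha(t)\hat u_{\alpha'}(t)=\delta_{\alpha\alpha'}$, and take
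$$b_i=\sigma^\mu\,\omega^j\,c_\alpha(\sigma).$$
Along $\Phi_{\alpha'}$, we have $\sigma=t+O(s)$ and $\omega=s\,\omega_{\alpha'}(t)+O(s^2)$ with $\omega_{\alpha'}(0)\ne0$. Therefore
$$\beta_{i,\alpha'}=\delta_{\alpha\alpha'}\,\omega_{\alpha'}(t)^j\,t^\mu s^j+O(s^{j+1}).$$
All $J|\ell|M\ge J(m+1)M$ indices are accessible, and (12) gives (14).

*Step 4: The case $J=1$.* Now $\dot\gamma=X_u(\gamma)$, so $\sigma=t+s+O(s^2)$ along $\Phi_1$. Choose analytic row vectors $c_j(t)$ with $c_j(t)\hat u^{(l)}(t)=\delta_{jl}$ for $0\le j,l<d$, and take
$$b_i=\sigma^\mu\,c_j(\sigma).$$
Expanding $\hat u(t)$ about $\sigma$ gives
$$c_j(\sigma)\hat u(t)=\frac{(t-\sigma)^j}{j!}+O(|t-\sigma|^d)=\frac{(-s)^j}{j!}+O(s^{j+1}).$$
Every index with $j<\min\{d,\ell_i\}$ is thus accessible. Their number is
$$M\sum_i\min\{d,\ell_i\}\ge M\min\{d,|\ell|\}=dM,$$
and (13) gives (14).

*Step 5: Conclusion.* Near a zero of $\mathcal E$ satisfying (14), some $\dim\Theta+1$ components of $\mathcal E$ have independent differentials. Their common zero set is locally a manifold of dimension $\dim\mathcal P_D-1$. Countably many such manifolds cover all these zeros, and their projections to $\mathcal P_D$ have measure zero. ∎

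We can now prove the lower bound.

**Theorem 4.** *There is a residual set $\mathcal R\subset\mathcal S$ such that the following hold for every system in $\mathcal R$ and every $\ell$ with $|\ell|>m$.*

*(a) Every $\Gamma_\ell$-motion is constant.*

*(b) For every compact $\Omega\subset\mathbb R^n$ and all $\tau,\varepsilon>0$, there are $c,T_0>0$ such that, for $T\le T_0$, no ZOH trajectory $x:[0,\tau]\to\Omega$ with $\|x(\tau)-x(0)\|\ge\varepsilon$ stays in the corridor with widths $w_i=cT^{r_i+\ell_i-1}$.*

*Proof.* Fix $\ell$, a rational $\tau>0$, and an integer $N\ge1$. Let $\mathcal B$ be the set of systems having a $\Gamma_\ell$-motion on $[0,\tau]$ with $\|\gamma\|\le N$ and $\|\gamma(\tau)-\gamma(0)\|\ge1/N$.

The set $\mathcal B$ is closed. Indeed, suppose systems in $\mathcal B$ converge. Their maps $\Psi_\ell$ converge locally uniformly, so their contact pairs with $\|x\|\le N$ approach those of the limit system uniformly. A subsequence of the motions converges by the Arzelà–Ascoli theorem, and Lemma 3 applies.

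The set $\mathcal B$ also has empty interior. Given a polynomial pair $(a^0,G)$, choose $D\ge\deg a^0$ as in Lemma 5. By Lemmas 4 and 5, there are $a\in\mathcal P_D$ arbitrarily close to $a^0$ with $(a,G)\notin\mathcal B$. Polynomial pairs are dense, so the complement of $\mathcal B$ is dense.

Let $\mathcal R$ be the complement of the union of these countably many sets $\mathcal B$. Every nonconstant motion has a piece of rational duration with distinct endpoints, so (a) holds.

If (b) failed, there would be such trajectories along a sequence with $c\to0$ and $T\to0$. A subsequence would converge to a nonconstant limit motion. By Theorem 2 this is a $\Gamma_\ell$-motion, contradicting (a). ∎

### 4) Sharpness

Every division of the $m$ powers among the constraints is attained on an open set of systems. With enough states, switching also recovers every continuous-time motion in $Z$ near a given state and input.

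**Theorem 5.** *Let $|\ell|=m$ and $u^\circ\in\operatorname{int}U$.*

*(a) There is a nonempty open set $\mathcal O\subset\mathcal S$ in which every system has a nonconstant curve that is followable for $w_i=CT^{r_i+\ell_i}$, for some $C$.*

*(b) If $n_z>m-q$, then $\mathcal O$ and a neighborhood $W$ of $(0,u^\circ)$ can be chosen so that, in addition, every trajectory of (10) in $Z$ with a measurable input and $(x(t),u(t))\in W$ is followable for these widths.*

*Proof.* Translate the input so that $u^\circ=0$, and label its $m$ components $u_{i,j}$, $0\le j<\ell_i$. Components of $z$ not mentioned below have zero derivative.

(a) Take $\dot z_0=1$ and $a_i\hat u=\sum_{j<\ell_i}u_{i,j}z_0^j/j!$. Then $\psi_{i,r_i+j}(0,u)=u_{i,j}$, so $(0,0)$ is a regular contact pair with nonzero velocity. By the implicit function theorem, every nearby system has a smooth branch of regular contact pairs over a neighborhood of $0$ in $Z$. Their velocities are nonzero and tangent to $Z$. Theorem 3 applies to a short integral curve.

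(b) Choose $\delta>0$ with $[-\delta,\delta]^m\subset\operatorname{int}U$. Use $1+m-q$ components of $z$, with $\dot z_0=1$ and $\dot z_{i,j}=u_{i,j}$ for $j\ge1$, and take
$$a_i\hat u=u_{i,0}+\sum_{j=1}^{\ell_i-1}\frac{z_0^{\,j-1}(z_{i,j}u_{i,j}-\delta^2z_0)}{j!}.$$
A held trajectory from $x=0$ has $z_0=s$ and $z_{i,j}=u_{i,j}s$. Hence
$$\psi_{i,r_i}(0,u)=u_{i,0},\qquad\psi_{i,r_i+j}(0,u)=u_{i,j}^2-\delta^2\quad(1\le j<\ell_i).$$
There are $2^{m-q}$ regular contact inputs, whose coordinates with $j\ge1$ are the vertices of $[-\delta,\delta]^{m-q}$. For all nearby systems and all $x\in Z$ in a small closed ball about $0$, they persist as continuous regular branches that move by less than $\delta/2$. Let $K$ be the union of the graphs of these branches.

For such systems and states, the affine space $\{u\mid a(x)\hat u=0\}$ contains all branches and is a graph over the coordinates with $j\ge1$. In these coordinates, each orthant based at a point of $[-\delta/2,\delta/2]^{m-q}$ contains a branch value. The point therefore lies in their convex hull.

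A trajectory in $Z$ satisfies $a(x)\hat u=0$ almost everywhere. For small $W$, its input is thus a convex combination of branch values. Since $X_u$ is affine in $u$, the trajectory is a $K$-motion, and Theorem 3 applies. Finally, $\dot z_0$ is close to $1$, so an integral curve of any branch is nonconstant, as (a) requires. ∎

**Corollary 1.** *Let $q\le m$, let all $r_i=r$, and let all widths equal $w(T)$. For every system in $\mathcal R$, all limit motions are constant if $w(T)=o(T^{r+\lfloor m/q\rfloor})$. Every system in a nonempty open subset of $\mathcal S$ has a nonconstant followable curve for some $w(T)=O(T^{r+\lfloor m/q\rfloor})$.*

*Proof.* For the first claim, apply Theorems 2 and 4 with every $\ell_i=\lfloor m/q\rfloor+1$. For the second, apply Theorem 5 with $|\ell|=m$ and every $\ell_i\ge\lfloor m/q\rfloor$. ∎

**Remark 2.** By Baire's theorem, the two sets in Corollary 1 intersect, and there the exponent is exact. It is not the exponent of every system. The contact equations may have no real solution in $U$, and a nongeneric system may move in a corridor of width zero. Theorems 2 and 3 apply to individual systems without any genericity assumption.

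## IV. Case Studies

First, consider a boat in a shear current, confined to a curved channel:
$$\dot x_1=u_1,\qquad\dot x_2=x_1+u_2,\qquad U=[-3,3]^2,\qquad h=x_2-e^{x_1}.$$
Let $w^*(T)$ be the infimum of the widths for which a ZOH trajectory from $(0,1)$ stays in the corridor on $[0,\tau]$ and has $x_1(\tau)\ge1$. Here $r=1$, and
$$\psi_1=x_1+u_2-e^{x_1}u_1,\qquad\psi_2=u_1-e^{x_1}u_1^2,\qquad\psi_3=-e^{x_1}u_1^3 .$$
The contact inputs of order $2$ are the resting input $(0,-x_1)$ and the moving input $(e^{-x_1},1-x_1)$. Both are regular for $0\le x_1\le2$. At the moving input, the current bends the path by exactly the curvature of the channel.

By Theorem 2, a limit motion for $w=o(T^2)$ has $0\le\dot x_1\le e^{-x_1}$, so it needs time at least $e-1$ to cross. The order of $w^*$ therefore changes with the deadline:

| Deadline | Narrowest width as $T\to0$ |
|---|---|
| $1<\tau<e-1$ | $w^*(T)=\Theta(T^2)$ |
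| $\tau>e-1$ | $\left(\frac1{96}-o(1)\right)T^3\le w^*(T)\le\left(\frac{\sqrt3}{108}+o(1)\right)T^3$ |

For the upper bounds, move just past $x_1=1$ and then rest. In the first row, use $u_1=1$ and Theorem 3 with $\ell=1$. In the second, use the moving input, for which $|\psi_3|=e^{-2x_1}\le1$, and apply (6).

The first lower bound follows from the crossing time. For the second, if $w\le cT^3$ with $c<1/96$, then (4) excludes the moving input near $x_1=0$, so no limit motion leaves the entrance.

In comparison, the tangent inputs at the entrance are $(v,v)$, with $\psi_2=v-v^2$. Taking $v=1/2$ and $v\to-3$ in Theorem 1 shows that any safe condition (3) needs $w\ge(49/8-o(1))T^2$ there, whatever the deadline.

Second, consider a planar point mass $\ddot y=u$ with $h=y_2-F(y_1)$, where $F$ is smooth and $F''>0$. Here $r=m=2$. With $v=\dot y_1$,
$$\psi_2=u_2-F'u_1-F''v^2,\qquad\psi_3=-3F''vu_1-F'''v^3 .$$
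For $v\ne0$, the equations $\psi_2=\psi_3=0$ have a unique solution, with $u_1=-F'''v^2/(3F'')$. It is regular when it lies in $\operatorname{int}U$. Under this input, $F''v^3$ is constant, and $F''|v|^3$ equals the curvature of the path times the cube of the speed.

By Theorem 2, every nonconstant limit motion for $w=o(T^3)$ must therefore obey
$$\text{speed}\ \propto\ \text{curvature}^{-1/3}.$$
By Theorem 3, every such motion along the curve with acceleration in $\operatorname{int}U$ is followable at width $O(T^4)$. At the contact input,
$$\psi_4=v^4\Big(\frac{5(F''')^2}{3F''}-F''''\Big),$$
so (4) shows that the order $T^4$ cannot be improved unless this expression vanishes along the motion.

This speed law is constant equi-affine speed, familiar from models of human drawing [20]. Fourth-order accuracy of quadratic splines and their connection with affine arc length are known in curve design [12], [21]. Here they appear as the case $r=m=2$, $q=1$ of the general theory.

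## V. Conclusions

We studied the narrowest corridors through which a smooth system can move under held inputs. Barrier conditions that constrain only $\dot h$ need a width of order $T^2$ whenever interior tangent inputs differ in $\ddot h$, but the hold itself can permit much narrower corridors. For generic systems in normal form, $m$ inputs provide at most $m$ powers of $T$ beyond the relative degrees, summed over the constraints. Every division of these powers that gives each constraint at least one is attained on an open set of systems.

The results are asymptotic in $T$ and assume an exact model and state. It remains to determine how much model error each additional power tolerates, and whether the generic bound persists when the dynamics are fixed and only the walls are perturbed.
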